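# A Short Proof of the Error Bound for the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved a Lipschitzian error bound for the group lasso with positive weights and loss $h(Ax)$, assuming that a minimizer exists. Here $A$ is any matrix, while $h$ is strongly convex with Lipschitz gradient on compact convex subsets of its open convex domain and blows up at the boundary. We give a short, self-contained proof under the same assumptions. Replacing one subgradient by the optimal one moves the proximal point onto a fixed polytope where the regularizer is linear, and the required estimate is then checked at finitely many points. The proof uses no subsequences, no classification of the groups, and no earlier error bound or regularity theorem.

**Key words.** Convex optimization, group lasso, error bound, proximal gradient method, linear convergence.

## 1 Introduction

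Selecting groups of variables in linear or logistic regression [7, 13] leads to the problem

$$\min_{x\in\Re^n}\ F(x):=f(x)+\tau P(x),\qquad f(x)=h(Ax), \tag{1}$$

where $\tau>0$, $A\in\Re^{m\times n}$, $h$ is a smooth convex loss, and

$$P(x)=\sum_{J\in\mathcal J}\omega_J\|x_J\| \tag{2}$$

for a partition $\mathcal J$ of $\{1,\dots,n\}$ and weights $\omega_J>0$. In general $f$ is not strongly convex and $P$ is not polyhedral, so the classical error bounds, such as that of Luo and Tseng [6], do not apply. Tseng [10, Theorem 2] showed that, under the assumptions recalled in Section 2, the length of a proximal gradient step nevertheless bounds the distance to the solution set, up to a constant.

**Question:** How much analysis of the non-polyhedral function $P$ does this bound require?

The original proof [10, Appendix B] nests two arguments by contradiction. It sorts the groups into three classes along a subsequence, expands an explicit formula for the residual, and uses the limit to construct a solution closer than the closest one.

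Zhou and So [15] gave a more transparent proof. They reduce the bound to the calmness of a solution map, and derive calmness from the bounded linear regularity of two sets and the metric subregularity of $\partial P$. They then verify both properties for (2), starting from a case-by-case description of $(\partial P)^{-1}$. Drusvyatskiy and Lewis [1] streamline this framework through the equivalence of the error bound with quadratic growth. To apply their argument to (2), one still needs linear regularity and a growth estimate for linear perturbations of the 2-norm. Further treatments based on metric subregularity appear in [5, 12].

We show that, apart from $P$ being a norm, a single identity suffices:

$$w\in\partial P(z)\quad\Longrightarrow\quad z_J=t_Jw_J\ \text{ with }\ t_J=\|z_J\|/\omega_J\qquad\forall J\in\mathcal J. \tag{3}$$

This is trivial if $z_J=0$, and otherwise it restates $w_J=\omega_Jz_J/\|z_J\|$. We keep the scalars $t_J$ and replace $w$ by its value $\bar w$ at the solutions. For bounded $z$, this moves $z$ by $O(\|w-\bar w\|)$ into a fixed product of line segments, on which $P$ is linear. The estimates hold on a whole level set at once, so there is no passage from local to uniform constants and no equivalence between error bounds to establish. We never compute the proximal map or $(\partial P)^{-1}$.

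Several ingredients are borrowed. Identity (3) is the usual optimality condition for the group lasso [13]. Steps 1 and 2 of our proof follow the opening and closing arguments of [10, Appendix B], the latter going back to [11]. The estimate in Step 3 is a form of the calmness property isolated in [15], which is the closest earlier work and which also exploits polyhedrality at $\bar w$. Lemma 1 is a bounded version of Hoffman's bound [3], and we include its folklore proof. Freezing the coefficients of a system that is linear in its multipliers is a familiar device in the stability theory of nonlinear programs [2, 8]. Our contribution is the direct argument of Step 3, which replaces the main body of the earlier proofs.

In what follows, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_\infty$ is the maximum norm, and $x_J=(x_j)_{j\in J}$. A polytope is a bounded polyhedron.

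## 2 Error Bound for the Group Lasso and Related Norms

Let $\bar{\mathcal X}$ be the set of minimizers of $F$, and let $\mathcal X_\zeta:=\{x\mid F(x)\le\zeta\}$. The residual at $x\in\mathrm{dom}f$ is

$$R(x):=\arg\min_d\left\{\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2+\tau P(x+d)\right\}. \tag{4}$$

The property established in [10] is the following.

**EB condition:** To each $\zeta\ge\min F$ there correspond $\kappa,\epsilon>0$ such that $\mathrm{dist}(x,\bar{\mathcal X})\le\kappa\|R(x)\|$ for all $x\in\mathcal X_\zeta$ with $\|R(x)\|\le\epsilon$.

The next theorem is [10, Theorem 2], stated without the restriction $\|R(x)\|\le\epsilon$, which our proof does not need.

**Theorem 1** *Consider* (1) *with $P$ given by* (2) *and all $\omega_J>0$. Let $h:\Re^m\to(-\infty,\infty]$ have an open convex domain on which it is differentiable, and assume that*

**(a)** *on each compact convex subset of $\mathrm{dom}\,h$, the function $h$ is strongly convex and has a Lipschitz gradient;*

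**(b)** *$h(y)\to\infty$ as $y$ tends to any boundary point of $\mathrm{dom}\,h$.*

*If $\bar{\mathcal X}\ne\emptyset$, then for every $\zeta\in\Re$ the set $\mathcal X_\zeta$ is compact, and there is a $\kappa>0$ such that*

$$\mathrm{dist}(x,\bar{\mathcal X})\le\kappa\|R(x)\|\qquad\forall x\in\mathcal X_\zeta. \tag{5}$$

*In particular, the EB condition holds.*

The complete proof is in Appendix A. Beyond first-order conditions for convex functions, it quotes two textbook facts.

**F1.** If a proper lower semicontinuous convex function on $\Re^n$ has one nonempty bounded level set, then all its level sets are bounded [9, Corollary 8.7.1].

**F2.** A polytope is the convex hull of finitely many points [9, Theorem 19.1].

The scalars $t_J$ in (3) are Lagrange multipliers for the constraints $\frac12\|w_J\|^2\le\frac12\omega_J^2$ that define the dual ball of $P$. Seen this way, the proof carries over to other norms. The following extension is proved in Appendix B and is not needed for Theorem 1.

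**Theorem 2** *Theorem 1 remains true, with the same assumptions on $h$ and $\bar{\mathcal X}$, if* (2) *is replaced by any norm of the form*

$$P(x)=\max_{w\in B}\langle w,x\rangle,\qquad B=\{w\mid c_i(w)\le0,\ i=1,\dots,N\},$$

*where each $c_i:\Re^n\to\Re$ is convex and differentiable, $c_i(0)<0$, and $\nabla c_i$ is Lipschitz continuous on $B$.*

For example, the choice

$$c_J(w)=\sum_{j\in J}\max\{|w_j|-\lambda,0\}^2-\omega_J^2\qquad(\lambda\ge0)$$

gives the sparse group lasso $P(x)=\sum_J\omega_J\|x_J\|+\lambda\|x\|_1$, whose error bound is due to Zhang, Jiang, and Luo [14]. The choice

$$c_J(w)=\sum_{j\in J}|w_j|^q-\omega_J^q\qquad(2\le q<\infty)$$

gives $P(x)=\sum_J\omega_J\|x_J\|_p$ with $p=q/(q-1)\in(1,2]$, which was treated by Zhou, Zhang, and So [16]. Taking $q=2$ and letting the groups overlap while still covering $\{1,\dots,n\}$ gives the latent group lasso norm of [4].

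The error bound can fail for $2<p<\infty$ [16], so the Lipschitz assumption on $\nabla c_i$ cannot simply be dropped. Our constant $\kappa$ depends on the vertices of a polytope built from $A$ and $\bar w$. For which classes of matrices can it be bounded without knowing $\bar w$?

## 3 Appendix A: A Proof of Theorem 1

**Lemma 1** *Let $Q$ be a nonempty polytope, let $\phi:Q\to\Re$ be convex, and let $\psi:Q\to[0,\infty)$ be the maximum of finitely many affine functions. If $\phi$ vanishes wherever $\psi$ does, then $\phi\le\gamma\psi$ on $Q$ for some $\gamma>0$.*

**Proof.** By F2, the polytope $\{(u,s)\mid u\in Q,\ \psi(u)\le s\le\max_Q\psi\}$ is the convex hull of finitely many points $(u^i,s_i)$, all with $s_i\ge0$. If $s_i=0$, then $\psi(u^i)=0$ and so $\phi(u^i)=0$. Hence some $\gamma>0$ satisfies $\phi(u^i)\le\gamma s_i$ for all $i$. By convexity, $\phi(u)\le\gamma s$ on the whole polytope. Take $s=\psi(u)$. ■

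We now prove Theorem 1. Absorbing $\tau$ into the weights changes neither $F$ nor $R$, so we take $\tau=1$. Fix $\zeta\in\Re$ with $\mathcal X_\zeta\neq\emptyset$, since otherwise there is nothing to prove.

**Step 1: Compactness.** By (a), $h$ is strictly convex on its domain. By (b) and continuity on the open domain, it is lower semicontinuous. Thus $F$ is convex and lower semicontinuous. Any two minimizers have the same image under $A$, for otherwise their midpoint would have a smaller value of $F$. Consequently

$$\bar y:=A\bar x,\qquad \bar p:=P(\bar x)=\min F-h(\bar y),\qquad \bar w:=-\nabla f(\bar x)=-A^T\nabla h(\bar y)$$

do not depend on the choice of $\bar x\in\bar{\mathcal X}$. Since $P$ is a norm, $\bar{\mathcal X}$ is bounded. By F1, the closed set $\mathcal X_\zeta$ is compact.

Apply (a) to the compact convex set $A\mathcal X_\zeta\subseteq\mathrm{dom}\,h$. It follows that $\nabla h$ is bounded there and that, for some $\sigma,L>0$,

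$$\langle\nabla f(x)-\nabla f(\bar x),x-\bar x\rangle\ge\sigma\|Ax-\bar y\|^2,\qquad\|\nabla f(x)-\nabla f(\bar x)\|\le L\|Ax-\bar y\| \tag{6}$$

for all $x\in\mathcal X_\zeta$ and $\bar x\in\bar{\mathcal X}$.

Now take any $x\in\mathcal X_\zeta$, let $\bar x$ be its nearest point in $\bar{\mathcal X}$, and put

$$r:=R(x),\qquad\delta:=\|x-\bar x\|,\qquad e:=\|Ax-\bar y\|+\|r\|.$$

We write $a\lesssim b$ if $a\le Cb$ for a constant $C>0$ independent of $x\in\mathcal X_\zeta$. The next two steps show that $e^2\lesssim\delta\|r\|$ and $\delta\lesssim e$.

**Step 2: $e^2\lesssim\delta\|r\|$.** Let $z:=x+r$ and $w:=-\nabla f(x)-r$. The optimality conditions for (4) and (1) are $w\in\partial P(z)$ and $\bar w\in\partial P(\bar x)$. Hence

$$\langle\bar w,z-\bar x\rangle\ \le\ P(z)-\bar p\ \le\ \langle w,z-\bar x\rangle. \tag{7}$$

With $g:=\nabla f(x)-\nabla f(\bar x)$ we have $\bar w-w=g+r$, so (7) gives $\langle g+r,\,x-\bar x+r\rangle\le0$. Expanding this and using (6), we get

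$$\sigma\|Ax-\bar y\|^2+\|r\|^2\ \le\ -\langle g+x-\bar x,\,r\rangle\ \le\ (L\|A\|+1)\,\delta\|r\|.$$

Thus $e^2\lesssim\delta\|r\|$. The same inequality gives $\|r\|\lesssim\delta\lesssim1$, and so $\|z\|\lesssim1$.

**Step 3: $\delta\lesssim e$.** We have

$$\|w-\bar w\|\lesssim e,\qquad\|Az-\bar y\|\lesssim e,\qquad P(z)-\bar p\lesssim e. \tag{8}$$

The first estimate follows from $\bar w-w=g+r$ and (6), and the second from $z=x+r$. For the third, the right-hand side of (7) equals $-\langle\nabla h(Ax),Az-\bar y\rangle-\langle r,z-\bar x\rangle$, in which $\nabla h(Ax)$ and $z-\bar x$ are bounded.

By (3) and $\|z\|\lesssim1$, we have $z_J=t_Jw_J$ with $0\le t_J\le T$, where $T$ is independent of $x$. Define $u$ by

$$u_J:=t_J\bar w_J\qquad\forall J\in\mathcal J.$$

Then $\|u-z\|\le T\|w-\bar w\|\lesssim e$. Since $A$ and $P$ are Lipschitz continuous, (8) yields

$$\psi(u)\lesssim e,\qquad\text{where}\quad\psi(v):=\max\{\|Av-\bar y\|_\infty,\ P(v)-\bar p\}.$$

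The point $u$ lies in the product $Q$ of the line segments $[0,T\bar w_J]$, $J\in\mathcal J$, which is a polytope independent of $x$. A norm is linear along a segment starting at the origin, so $P$ agrees with a linear function on $Q$. Hence, on $Q$, the nonnegative function $\psi$ is the maximum of finitely many affine functions. Moreover, $\psi(v)=0$ implies $F(v)\le h(\bar y)+\bar p=\min F$, that is, $v\in\bar{\mathcal X}$. Lemma 1 therefore applies to the convex function $\phi=\mathrm{dist}(\cdot,\bar{\mathcal X})$, with $\gamma$ independent of $x$, and gives

$$\delta\ \le\ \|x-z\|+\|z-u\|+\mathrm{dist}(u,\bar{\mathcal X})\ \le\ \|r\|+\|z-u\|+\gamma\psi(u)\ \lesssim\ e.$$

Steps 2 and 3 together give $\delta^2\lesssim e^2\lesssim\delta\|r\|$. Hence $\delta\lesssim\|r\|$, which is (5). ■

## 4 Appendix B: A Proof of Theorem 2

Replacing $c_i$ by $c_i(\cdot/\tau)$, we may again take $\tau=1$. Up to and including (8), Appendix A uses only that $P$ is a norm. We keep its notation, and it remains to show that $\delta\lesssim e$.

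The set $\partial P(z)$ consists of the maximizers of $\langle\cdot,z\rangle$ over $B$. In particular, $w,\bar w\in B$ and $P(z)=\langle w,z\rangle$. The origin satisfies all the constraints strictly, so the Kuhn–Tucker theorem [9, Theorems 28.2 and 28.3] provides multipliers with

$$z=\sum_{i=1}^Nt_i\nabla c_i(w),\qquad t_i\ge0,\qquad t_ic_i(w)=0.$$

If $t_i>0$, then $c_i(w)=0$, and convexity gives $\langle\nabla c_i(w),w-v\rangle\ge-c_i(v)\ge0$ for all $v\in B$. Hence $P(\nabla c_i(w))=\langle\nabla c_i(w),w\rangle\ge|c_i(0)|$, where the inequality is the case $v=0$. Therefore

$$P(z)=\sum_{i=1}^Nt_iP(\nabla c_i(w))\ \ge\ \sum_{i=1}^Nt_i|c_i(0)|. \tag{9}$$

Since $\|z\|\lesssim1$, the vector $t$ lies in a cube $Q=[0,T]^N$ independent of $x$. For $s\in Q$, define

$$u(s):=\sum_{i=1}^Ns_i\nabla c_i(\bar w),\qquad\psi(s):=\max\Big\{\|Au(s)-\bar y\|_\infty,\ \sum_{i=1}^Ns_iP(\nabla c_i(\bar w))-\bar p\Big\}.$$

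The Lipschitz continuity of $\nabla c_i$ and $P$, together with (8) and the equality in (9), gives $\|u(t)-z\|\lesssim e$ and $\psi(t)\lesssim e$. If $\psi(s)=0$, then $Au(s)=\bar y$ and, by the triangle inequality, $P(u(s))\le\bar p$, so $u(s)\in\bar{\mathcal X}$. Lemma 1 with $\phi(s)=\mathrm{dist}(u(s),\bar{\mathcal X})$ now yields

$$\delta\le\|r\|+\|z-u(t)\|+\gamma\psi(t)\lesssim e.\qquad ■$$
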